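# Sharp Defects of Quantization and Organization in the One-Dimensional Kohonen S.O.M.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic distortion of the ordered equilibria of the one-dimensional Kohonen S.O.M. with $n$ units. The neighborhood function is fixed and non-increasing, with finite non-zero range. The input density is log-concave, or positive and smooth on an interval with regular behavior at the ends. The relative defects of quantization and organization have the same explicit limit, which is zero only for uniform inputs. The optimal rate $n^{-2}$ holds for all log-concave inputs if and only if the variance of the neighborhood function is less than $1/6$. With 2 neighbors and Gaussian inputs, the distortion is equivalent to a constant times $n^{-5/3}(\log n)^{-2/3}$.

## Introduction

The links between the units of a Kohonen map organize it, but they also move its weights away from an optimal quantizer. To decide how weak the links should be at the end of learning, one needs to know what they cost. Fort and Pagès [6] measure this cost by comparing the values at equilibrium of

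$$V_0(x)=\int\min_i|x_i-\omega|^2\mu(d\omega),\qquad V_\sigma(x)=\sum_{i,j}\sigma(i,j)\int_{C_j(x)}|x_i-\omega|^2\mu(d\omega)$$

with their infima. Here $\mu$ is the input law, $\sigma$ the neighborhood function, and $C_j(x)$ the Voronoï cell of unit $j$. The two comparisons define the defects of quantization and of organization.

For uniform inputs on $[0,1]$ and 2 neighbors, they find $V_0-\min V_0=c/n^3+O(n^{-4})$. They expect the relative quantization defect to vanish in every one-dimensional setting. They also argue heuristically that the organization defect vanishes in their example.

For other densities $f$, continuum expansions predict that the units have a density proportional to $f^\alpha$. The exponent is due to Ritter and Schulten [12], Ritter [11] and, in the generality used here, Dersch and Tavan [5] (see however the discussion in [4]). Together with Bennett's formula [2], it suggests a distortion proportional to $n^{-2}\int f^{1-2\alpha}$. With 2 neighbors this integral diverges as soon as the support is unbounded. Even a rigorous limit density would then not give the distortion, because it does not locate the outermost units.

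We obtain estimates valid for every unit, uniformly over log-concave densities, and we identify the boundary layer at regular ends. They give the true rate of the distortion, and a threshold on $\sigma$ from which the optimal rate is lost. A comparable loss of rate is known for $L^r$-optimal quantizers evaluated in a stronger norm [8].

The proofs use the monotonicity of the equilibrium equations, known from Sadeghi [14] and Benaïm, Fort and Pagès [1]. We combine it with sliding, blow-up and hole-filling arguments borrowed from elliptic equations. Quantization is treated first.

## 1 The defect of quantization for general inputs

Let $\sigma(i,j)=\sigma_{|i-j|}$, where $1=\sigma_0\ge\dots\ge\sigma_r>0$, $r\ge1$, and $\sigma_k=0$ for $k>r$. Put $w_k=\sigma_k-\sigma_{k+1}$ and

$$N_m=\sum_{k=0}^rw_k(2k+1)^m,\qquad v=\frac{\sum_{k\in\mathbb Z}k^2\sigma_{|k|}}{\sum_{k\in\mathbb Z}\sigma_{|k|}},\qquad \alpha=\frac{2N_3}{3(N_1+N_3)}=\frac{1+12v}{3+18v}.$$

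Thus $1/3<\alpha<2/3$, and $\alpha<1/2$ exactly when $v<1/6$. The 2-neighbor case has $\alpha=3/5$.

The density $f$ of $\mu$ is positive on an interval $(a,b)$, possibly unbounded, and zero elsewhere. We call $f$ *regular* if $\psi=\log f$ is $C^2$ on $(a,b)$ and one of the following holds as $\omega$ tends to each end $e$:

1. $e$ is finite, $(\omega-e)\psi'\to\beta\in(-1,\infty)$ and $(\omega-e)^2\psi''=O(1)$;
2. $e$ is infinite, $\omega\psi'\to\beta\in(-\infty,-3)$ and $\omega^2\psi''=O(1)$;
3. $e$ is infinite, $\psi'\ne0$ near $e$ and $\psi''/\psi'^2\to0$. We then set $\beta=\infty$.

To each end we attach

$$\xi=\frac1{1+\alpha\beta},\qquad \nu_m=\frac{\beta+m+1}{1+\alpha\beta}>0\quad(m=0,1,2),\qquad \nu=\nu_2,$$

with $\xi=0$ and $\nu_m=1/\alpha$ if $\beta=\infty$. We call $f$ *admissible* if it is regular or log-concave. Regular densities may be multimodal, and log-concave ones need not be smooth.

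The constants $c,C,n_0$, and those implied by $O$ and $\asymp$, depend on $\sigma$ and $f$. **For log-concave $f$ they depend on $\sigma$ only.**

Set $\tilde x_j=(x_{j-1}+x_j)/2$ for $2\le j\le n$, $\tilde x_j=a$ for $j\le1$, and $\tilde x_j=b$ for $j>n$. An *ordered equilibrium* is a vector $a<x_1<\dots<x_n<b$ such that

$$F_i(x):=\sum_{k=0}^rw_k\int_{\tilde x_{i-k}}^{\tilde x_{i+k+1}}(\omega-x_i)f(\omega)\,d\omega=0\quad\text{for all }i.\tag{1}$$

The results hold for every choice of such equilibria. For uniqueness and convergence of the algorithm with compactly supported inputs, see [1].

Let $G$ be the distribution function of $g=f^\alpha/\int f^\alpha$, and let $Q=G^{-1}$, $q=Q'$. We write

$$z_i=G(x_i),\quad z_0=0,\quad z_{n+1}=1,\quad \delta_i=z_{i+1}-z_i,\quad d_i=\min(i,n+1-i).$$

The *model* of a regular left end is the weight $f_\xi$ on $Q_\xi((0,\infty))$ defined by

$$Q_\xi(s)=\int_1^st^{\xi-1}dt,\qquad f_\xi(Q_\xi(s))=s^{(1-\xi)/\alpha}.$$

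Right ends are treated by reflection.

**Proposition 1.** *Let $f$ be admissible and $n\ge n_0$. Ordered equilibria exist and have the following properties.*

*(a) $\delta_i\asymp1/n$ for $0\le i\le n$, and for $1\le i\le n$,*

$$|n\delta_i-1|\le C\frac{\log(2d_i)}{d_i},\qquad |nz_i-i|\le C\log(2d_i).$$

*(b) If $f$ is regular, then $nz_i\to Z_i$ for each fixed $i$. Here $(Z_i)_{i\ge1}$ is the unique strictly increasing positive sequence such that $Z_i/i\to1$ and $Y_i=Q_\xi(Z_i)$ solves (1) for the weight $f_\xi$ and all $i\ge1$.*

To state the consequences for the distortion, put $h=(f\circ Q)q^3$ and

$$H_n^-=\int_{1/n}^{1/2}h,\qquad H_n^+=\int_{1/2}^{1-1/n}h,\qquad H=\int_0^1h=\Big(\int_a^bf^\alpha\Big)^2\int_a^bf^{1-2\alpha}\in(0,\infty].$$

**Proposition 2.** *Let $f$ be admissible and let $x^{(n)}$, $n\ge n_0$, be ordered equilibria.*

*(a) $V_0(x^{(n)})\asymp V_\sigma(x^{(n)})\asymp(H_n^-+H_n^+)/n^2$.*

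*(b) $12n^2V_0(x^{(n)})\to H$ and $12n^2V_\sigma(x^{(n)})\to N_3H$.*

*(c) If $f$ is regular, then*

$$V_0(x^{(n)})\sim\frac{K_-H_n^-+K_+H_n^+}{12n^2}.$$

*The constant $K\in(0,\infty)$ of an end depends only on $\sigma$ and $\beta$. It equals $1$ if $\nu\ge2$. If $\nu<2$,*

$$K=12(2-\nu)\int\min_{i\ge1}(y-Y_i)^2f_\xi(y)\,dy.$$

*(d) If $\mu$ is uniform on $[0,1]$, then $V_0(x^{(n)})=\frac1{12n^2}+\frac{c_\sigma}{n^3}+O(n^{-4})$, where, with $\Delta_i=Z_{i+1}-Z_i$,*

$$6c_\sigma=(2Z_1-1)^2(Z_1+1)+\sum_{i\ge1}(\Delta_i-1)^2(\Delta_i+2).$$

For uniform inputs and 2 neighbors, $Z_i=i-\frac1{2\sqrt5}-\frac2{\sqrt5}\big(\frac{\sqrt5-3}2\big)^i$. Part (d) then returns the constant $\frac{11-\sqrt5}{6\sqrt5}$ of [6].

**Corollary.** *Under the same assumptions:*

*(a) The relative quantization defect $V_0(x^{(n)})/\min V_0-1$ tends to*

$$\mathcal D=\frac{\big(\int_a^bf^\alpha\big)^2\int_a^bf^{1-2\alpha}}{\big(\int_a^bf^{1/3}\big)^3}-1.$$

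*This limit is zero if and only if $\mu$ is uniform. It is infinite if $v\ge1/6$ and $(a,b)$ is unbounded.*

*(b) The supremum of $V_0(x^{(n)})$ over all log-concave laws of variance 1 and their ordered equilibria has exact order*

$$n^{-2}\ \text{ if }v<\tfrac16,\qquad n^{-2}\log n\ \text{ if }v=\tfrac16,\qquad n^{-1/\alpha}\ \text{ if }v>\tfrac16.$$

*The exponential law attains these orders.*

*(c) With 2 neighbors, $V_0(x^{(n)})$ is equivalent to a positive multiple of the rate in the following table. In each case $\min V_0$ has order $n^{-2}$.*

| Input law | Rate |
|---|---|
| Gaussian | $n^{-5/3}(\log n)^{-2/3}$ |
| Exponential | $n^{-5/3}$ |
| Student, $m>2$ degrees of freedom | $n^{-5(m-2)/(3m-2)}$ |
| $f\propto(\omega(1-\omega))^\beta$ on $(0,1)$, $-1<\beta<5$ | $n^{-2}$ |
| the same, $\beta=5$ | $n^{-2}\log n$ |
| the same, $\beta>5$ | $n^{-5(\beta+3)/(3\beta+5)}$ |

The proof of Proposition 1 has three stages. Consecutive gaps are comparable (Lemma 3). Where they are small and far in index from the ends, they are almost equal (Lemma 5). Finally, their relative variations can be summed along the whole chain (Lemma 6).

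**Estimates on the density.** Write $\bar u=\min(u,1-u)$, $\ell=G/g$ and $P_m(u)=(f\ell^{m+1})(Q(u))$. Note that $\ell(Q(u))=uq(u)$ and $f\circ Q\propto q^{-1/\alpha}$.

**Lemma 1.** *Let $f$ be admissible. Then $\mu$ has a moment of order greater than 2. For any exponent $\alpha\in[1/3,2/3]$, $f^\alpha$ is integrable and the following hold, together with their mirror images.*

*(a) The function $\log q$ is locally Lipschitz. Its right derivative $\rho$ satisfies $|\rho(u)|\le C/\bar u$ and has total variation at most $C/u$ on $[u,1-u]$.*

*(b) Fix $u_0<1$, on which the constants may also depend. For $m=0,1,2$ and $0<u\le u'\le u_0$,*

$$P_m(u)\le C(u/u')^cP_m(u'),\qquad \int_a^{Q(u)}(Q(u)-\omega)^mf(\omega)\,d\omega\asymp P_m(u).$$

*(c) If $f$ is regular, then $u\rho(u)\to\xi-1$ and $uP_m'(u)/P_m(u)\to\nu_m$ as $u\to0$. The integral in (b) is equivalent to $m!\,P_m(u)/(\nu_0\cdots\nu_m)$.*

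*Proof.* A log-concave $f$ is bounded by a multiple of $e^{-\lambda|\omega|}$ for some $\lambda>0$, which gives the integrability claims. The positive function $1/q=g\circ Q$ has the non-increasing derivative $\alpha\psi'\circ Q$, so it is concave. Hence $\rho$ is non-decreasing and $-1/u\le\rho(u)\le1/(1-u)$. This proves (a).

Let $f$ be regular. At the left end put $t=\omega-a$, $t=\omega$ or $t=1/\psi'$, according to its type. For the first two types $f=|t|^{\beta+o(1)}$. For the third, $t'\to0$, so $|\omega\psi'|\to\infty$ and the integrable function $f$ decays faster than any power. The integrability claims follow, and $tg\to0$.

The quotient $(tg)'/g=t'+\alpha t\psi'$ tends to $1+\alpha\beta$, or to $\alpha$ for the third type. By l'Hôpital's rule, $t/\ell$ has the same limit. The identities

$$u\rho=-\alpha\ell\psi',\qquad u^2\rho'=\ell^2(\alpha^2\psi'^2-\alpha\psi'')$$

now give $u\rho\to\xi-1$ and $u^2\rho'=O(1)$. This proves (a).

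In both cases,

$$uP_m'/P_m=-u\rho/\alpha+(m+1)(1+u\rho).$$

This tends to $\nu_m$ in the regular case. In the log-concave case it is at least $1-2u/(1-u)\ge1/2$ for $u\le1/5$. With (a), we obtain the first part of (b). Therefore

$$\int_a^{Q(u)}f\ell^m\,d\omega=\int_0^uP_m(s)\frac{ds}s\asymp P_m(u),$$

and the integral is equivalent to $P_m(u)/\nu_m$ in the regular case. Integrating $f$ successively $m+1$ times proves the remaining claims. ∎

For the model $f_\xi$, the same computation gives (c) with equalities.

**Existence and comparison of gaps.** Let $\Psi(s,t)=\int_s^t(\omega-s)f(\omega)d\omega$. It is nonnegative and increases as $t$ moves away from $s$ on either side. Equation (1) reads

$$\sum_kw_k\Psi(x_i,\tilde x_{i+k+1})=\sum_kw_k\Psi(x_i,\tilde x_{i-k}).\tag{2}$$

Set $x_0=a$ and $x_{n+1}=b$. Since $\sum w_k=1$ and $r\ge1$, (2) implies

$$\Psi(x_i,\tilde x_{i+r+1})\asymp\Psi(x_i,\tilde x_{i-r}),\qquad w_r\Psi(x_i,x_{i+1})\le\Psi(x_i,a).\tag{3}$$

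For any weakly ordered $x$, let $C_j=(\tilde x_j,\tilde x_{j+1})$ and $\pi_i=\sum_j\sigma(i,j)\mu(C_j)\le1$. Centering the integrals in $F_i$ and $F_{i+1}$ at $\tilde x_{i+1}$ and subtracting gives, for $1\le i<n$,

$$F_{i+1}-F_i+\frac{\pi_i+\pi_{i+1}}2(x_{i+1}-x_i)=\sum_kw_k\int_{C_{i-k}\cup C_{i+k+1}}|\omega-\tilde x_{i+1}|f(\omega)\,d\omega.\tag{4}$$

Call $(x_j,x_{j+1})$ gap $j$. For $1\le i<n$, write $i\to j$ if either $|i-j|=r$ and $1\le j<n$, or $|i-j|=r+1$ and $0\le j\le n$. In that case $C_{i-r}$ or $C_{i+r+1}$ contains half of gap $j$, or all of it when $j\in\{0,n\}$.

Assume from now on that $n\ge2r+2$. Consecutive indices $i,i+1$ of $[1,n-1]$ are then joined in both directions, through $i+r+1$ or through $i-r$. Also $r+1\to0$ and $n-r-1\to n$.

**Lemma 2.** *An ordered equilibrium exists.*

*Proof.* Suppose first that $(a,b)$ is bounded. By (4), the continuous map $x\mapsto x+F(x)$ preserves weak order. Its coordinates are averages of points of $[a,b]$. Brouwer's theorem gives a weakly ordered solution of (1).

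Otherwise, apply this to the restrictions of $f$ to bounded intervals increasing to $(a,b)$. By (2), $x_n$ is at least the mean of the restricted law, so it is bounded below. If $x_1$ were not bounded below, then along a subsequence some $x_i$ would tend to $-\infty$ with $x_{i+1}$ bounded below. Then $\Psi(x_i,x_{i+1})\to\infty$ and $\Psi(x_i,a)\to0$, contradicting (3). By symmetry the solutions are bounded, and any limit point solves (1).

If gap $i$ is empty and $i\to j$, then (4) shows that gap $j$ is empty. One empty interior gap would thus make all $n+1$ gaps empty, which is impossible. Finally, (3) and its mirror image exclude $x_1=a$ and $x_n=b$. ∎

**Lemma 3.** *At an ordered equilibrium, $\bar z_i\asymp\bar z_{i+1}$ for $1\le i<n$, and $\delta_{i-1}\asymp\delta_i$ for $1\le i\le n$.*

*Proof.* Let $1\le i\le n$ and $u=\min(z_{i+1},1/2)$. If $u\ge2z_i$, then Lemma 1 and (3) give

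$$P_1(u)\le C\Psi(Q(u/2),Q(u))\le C\Psi(x_i,x_{i+1})\le CP_1(z_i)\le C(z_i/u)^cP_1(u).$$

So $u\le Cz_i$ in all cases. Together with the mirror inequality, this gives $\bar z_i\asymp\bar z_{i+1}$, $z_n\ge c$ and $z_1\le1-c$.

By Lemma 1(a), $f$ and $q\circ G$ therefore remain comparable to $f_i=f(x_i)$ and $q_i=q(z_i)$ across any bounded number of interior gaps around $x_i$. For bounded $i$ this also holds on $[Q(z_1/2),x_1]$, and similarly at the right end.

Put

$$L_i=z_i-z_{\max(i-r-1,0)},\qquad R_i=z_{\min(i+r+1,n+1)}-z_i,\qquad W_i=L_i+R_i.$$

We have $\Psi(x_i,\tilde x_{i-r})\asymp f_iq_i^2L_i^2$. For $i\ge r+2$, this holds because $x_i-\tilde x_{i-r}$ is between half and all of $x_i-x_{i-r-1}$. For $i\le r+1$ it is Lemma 1(b). The same applies on the right, so (3) gives $L_i\asymp R_i$. Since $W_{i+1}\ge R_i$ and $W_i\ge L_{i+1}$, we get $W_i\asymp W_{i+1}$.

Similarly, $\pi_i\le Cf_iq_iW_i$. If $i\to j$, then $C_{i-r}\cup C_{i+r+1}$ contains an interval of length at least $cq_i\delta_j$ on which $f\ge cf_i$. Thus (4) yields

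$$\delta_i/W_i\ge c(\delta_j/W_i)^2.$$

For $1\le i<n$, some $j$ with $|j-i|\le r+1$ has $\delta_j\ge W_i/(2r+2)$. It is reached from $i$ by a path of bounded length. Iterating the last inequality along this path gives $\delta_i\ge cW_i$, so $\delta_i\asymp W_i$. Finally, $\delta_0=L_1\asymp W_1$ and $\delta_n=R_n\asymp W_n$. ∎

**Infinite chains.** We use two elementary principles.

*Contact.* Suppose that two strictly increasing sequences solve equation $i$ for the same weight, that $y\le y'$ at all indices entering it, and that $y_i=y_i'$. Passing from $y$ to $y'$ can only increase the left side of (2) and decrease its right side. Since $w_r>0$, we must have $\tilde y_{i+r+1}=\tilde y'_{i+r+1}$ and $\tilde y_{i-r}=\tilde y'_{i-r}$. Equality therefore spreads to the pairs $\{i+r,i+r+1\}$ and $\{i-r-1,i-r\}$, whenever both indices of the pair exist. In particular, two solutions $y\le y'$ indexed by $\mathbb Z$, or by $i\ge1$, coincide if they touch.

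*Zooming at $u$.* Replace $q$ by $q(u\,\cdot)/q(u)$ and $z_j$ by $z_j/u$. This amounts to an affine change of $\omega$ and a multiplication of $f$ by a constant, so it preserves (1). Suppose that the zoomed functions converge locally uniformly to a positive limit, and that the zoomed points converge in $(0,\infty)$. Then every equation not involving an end passes to the limit. The models are invariant under zooming.

Call a positive, strictly increasing sequence $(Z_j)_{j\in\mathbb Z}$ *tame* if $Z_{j+1}/Z_j$ is bounded and consecutive increments are uniformly comparable.

**Lemma 4.** *(a) For a constant weight on $\mathbb R$, every strictly increasing solution $(y_j)_{j\in\mathbb Z}$ of (1) is an arithmetic progression.*

*(b) Let $\hat q>0$ on $(0,\infty)$, $\hat Q(s)=\int_1^s\hat q$ and $\hat f\circ\hat Q=\hat q^{-1/\alpha}$. Suppose that $\hat q(s)=s^{\xi-1}$ with $\xi$ the parameter of a regular end, or that $1/\hat q$ is concave. Then there is no tame $Z$ such that $y_j=\hat Q(Z_j)$ solves (1) on $\mathbb Z$ for the weight $\hat f$.*

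*Proof.* We start with a remark on non-decreasing weights. Comparing the weight with its value at $y_j$ in (2), and factoring the differences of squares, gives

$$\sum_kw_k(\tilde y_{j+k+1}-\tilde y_{j-k})\,(y_{j+k}+y_{j+k+1}+y_{j-k}+y_{j-k-1}-4y_j)\le0,$$

with equality for a constant weight. Consider the Markov chain which, from $j$, chooses $k$ with probability proportional to $w_k(\tilde y_{j+k+1}-\tilde y_{j-k})$, and then makes one of the four jumps $\pm k,\pm(k+1)$ uniformly. It is an irreducible martingale on $\mathbb Z$ with bounded jumps, hence recurrent. The sequence $y$ is superharmonic for it, and affine functions are harmonic. The minimum principle gives

$$y_j\ge y_{A-r}+(y_B-y_{A-r})\frac{j-A}{B-A+r}\qquad(A\le j\le B),\tag{5}$$

because the right side is below $y$ on the exit sets $[A-r,A]$ and $[B,B+r]$.

(a) Here $y$ is harmonic, so we also have

$$y_j\le y_A+(y_{B+r}-y_A)\frac{j-A+r}{B-A+r}.$$

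Let $s=\limsup_{B\to\infty}y_B/B$, which is finite by (5). For all $j\ge A$ we obtain $y_j-y_{A-r}\ge s(j-A)$ and $y_j-y_A\le s(j-A+r)$. Hence $y_j-sj$ is bounded on $\mathbb Z$. Being harmonic for a recurrent chain, it is constant.

(b) *The models.* Let $\lambda=\sup_jZ_{j+1}/Z_j\in(1,\infty)$. Zoom at points $Z_j$ approaching this supremum, shift the indices and extract a limit. We get a tame solution with $Z_0=1$, $Z_1=\lambda$ and $Z_{j+1}\le\lambda Z_j$ for all $j$. The solutions $Q_\xi(Z_{j+1})$ and $Q_\xi(\lambda Z_j)$ touch, so $Z_j=\lambda^j$.

If $\xi=0$, the units are equally spaced and the weight is strictly increasing. This contradicts (1).

If $\xi\ne0$, use the affine variable $t=1+\xi y$, reversing the indices when $\xi<0$. The weight becomes $t^\beta$ and the units become $\theta^j$, with $\theta=\lambda^{|\xi|}>1$. The equation at $j=0$ is $\sum_kw_kJ_k(\beta)=0$, where

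$$J_k(\beta)=\int_{s_-}^{s_+}(t-1)t^\beta dt,\qquad s_-=\theta^{-k-1}\frac{1+\theta}2<1<s_+=\theta^k\frac{1+\theta}2.$$

Each $J_k$ is strictly increasing in $\beta$. Since $s_-s_+\ge1$ and $1/s_-+1/s_+\ge2$,

$$J_k(-\tfrac32)=2\big[t^{1/2}+t^{-1/2}\big]_{s_-}^{s_+}\ge0,\qquad J_k(-3)=\tfrac12\big[(1-1/t)^2\big]_{s_-}^{s_+}\le0.$$

So all the $J_k(\beta)$ are positive if $\beta>-1$, and all are negative if $\beta<-3$. This is a contradiction.

*The concave case.* A positive concave function on $(0,\infty)$ is non-decreasing. Hence $\hat f$ is non-decreasing and (5) applies. If $y_{j+1}-y_j\to0$ as $j\to-\infty$, then $y_A/A\to0$, and letting $A\to-\infty$ in (5) gives $y_j\ge y_B$ for $j<B$. This is false. So the gaps are bounded below along a sequence $j\to-\infty$. In particular $y_j\to-\infty$ and $Z_j\to0$.

By concavity, $s\hat q(s)$ decreases to some $\ell_0\ge0$ as $s\downarrow0$. Thus

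$$y_{j+1}-y_j=(\ell_0+o(1))\log(Z_{j+1}/Z_j).$$

It follows that $\ell_0>0$, and that $Z_{j+1}/Z_j$ stays away from 1 along our sequence. Zooming at these $Z_j$ produces a tame solution for $\hat q(s)=1/s$. This is the model $\xi=0$, which has been excluded. ∎

Return to finite equilibria and put $t_i=\log(\delta_i/\delta_{i-1})$.

**Lemma 5.** *For every $\varepsilon>0$ there is $M$ such that, at any ordered equilibrium,*

$$d_i\ge M\ \text{ and }\ \delta_i\le1/M\quad\Longrightarrow\quad \delta_i/\bar z_i+|t_i|\le\varepsilon.$$

*The same $M$ works for all log-concave densities.*

*Proof.* Take a sequence of equilibria and indices with $d_i\to\infty$ and $\delta_i\to0$. In the log-concave case the density may vary along the sequence. We show that both terms tend to zero. By reflection and Lemma 3, we may assume $z_i\le1/2$.

Suppose that $\delta_i/z_i$ is bounded below along a subsequence. Then $z_i\to0$. Zoom at $z_i$. By Lemma 1(a) and Ascoli's theorem, a subsequence of the zoomed functions converges locally uniformly to a positive $\hat q$. This limit is of one of the two kinds in Lemma 4(b). By Lemma 3, a further subsequence of $(z_{i+j}/z_i)_j$ converges to a tame solution, which is impossible. Hence $\delta_i/z_i\to0$.

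It follows that $f$ and $q\circ G$ are constant up to a factor $1+o(1)$ across any fixed number of gaps around $x_i$. By Lemma 3, the sequences $\big((x_{i+j}-x_i)/(q(z_i)\delta_i)\big)_j$ are relatively compact for pointwise convergence. Their limits are strictly increasing solutions for a constant weight. Lemma 4(a) gives $t_i\to0$. ∎

**Summing the variations.** For an interval $U$ of integers, let $\partial U$ consist of its first $2r$ and last $2r$ elements.

**Lemma 6.** *There is a constant $\Gamma\ge1$, uniform over log-concave densities, such that for every nonempty interval $U\subset\{i:d_i\ge r+2\}$,*

$$\sum_U|t_i|\le\Gamma\Big(\sum_Ut_i^2+\sum_{\partial U}|t_i|+\frac{\max_U\delta_i}{\min_U\bar z_i}\Big).\tag{6}$$

*The last term can be omitted if $\mu$ is uniform.*

*Proof.* Fix $i\in U$ and put

$$I_i=[z_{i-r-1},z_{i+r+1}],\quad p=\delta_i\rho(z_i),\quad \tau=\max_{|j|\le r}|t_{i+j}|,\quad E_i=\delta_i^2\sup_{I_i}\rho^2+\delta_i\operatorname{Var}_{I_i}\rho,$$

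where $\operatorname{Var}$ is total variation. By Lemmas 1 and 3, the numbers $p,\tau,E_i$ and $|I_i|/\delta_i$ are bounded. The expansions below are therefore uniform.

For $z_i+\delta_is\in I_i$ we have $\log\big(q(z_i+\delta_is)/q(z_i)\big)=ps+O(E_i)$. In the coordinate $y=(\omega-x_i)/(\delta_iq(z_i))$, the point $\omega=Q(z_i+\delta_is)$ thus satisfies

$$y=s+ps^2/2+O(E_i),\qquad f(\omega)/f(x_i)=1-py/\alpha+O(E_i).$$

The numbers $(z_{i+j}-z_i)/\delta_i$ equal $j+O(\tau)$, and their second differences equal $t_{i+j}+O(\tau^2)$. If $y_m$ is the coordinate of $x_{i+m}$, then for $0\le m\le r+1$,

$$y_{\pm m}=\pm m+O(\tau+|p|+E_i),\qquad y_m+y_{-m}=\sum_j(m-|j|)_+t_{i+j}+pm^2+O(\tau^2+E_i).$$

In this coordinate, and after division by $f(x_i)$, the $k$-th integral of (1) is

$$\frac{2k+1}4(y_k+y_{-k}+y_{k+1}+y_{-k-1})-\frac{p(2k+1)^3}{12\alpha}+O(\tau^2+E_i).$$

Set $\gamma_j=\sum_kw_k(2k+1)\big[(k-|j|)_++(k+1-|j|)_+\big]$. Summing over $k$ gives

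$$\frac14\sum_{|j|\le r}\gamma_jt_{i+j}+p\Big(\frac{N_1+N_3}8-\frac{N_3}{12\alpha}\Big)=O(\tau^2+E_i).\tag{7}$$

The coefficient of $p$ vanishes by the definition of $\alpha$. This is the cancellation behind the exponent of [5], [11].

The Fourier series of $\gamma$ is

$$\sum_kw_k(2k+1)\frac{\sin^2(k\theta/2)+\sin^2((k+1)\theta/2)}{\sin^2(\theta/2)},$$

extended by continuity at $\theta=0$. It is strictly positive, so its reciprocal is smooth and has summable Fourier coefficients. Convolution by $\gamma$ therefore has a bounded inverse on $\ell^1(\mathbb Z)$. Apply this to $t\mathbf 1_U$, using (7) whenever $[i-r,i+r]\subset U$. The other values of the convolution involve only $\partial U$. We obtain (6) with $\sum_UE_i$ as its last term, and this term vanishes for uniform $\mu$.

Finally, let $u=\min_U\bar z_i$. The intervals $I_i$ have bounded overlap and lie in $[cu,1-cu]$. Lemmas 1(a) and 3 give

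$$\sum_UE_i\le C\max_U\delta_i\Big(\int_{cu}^{1-cu}\frac{ds}{\bar s^2}+\operatorname{Var}_{[cu,1-cu]}\rho\Big)\le\frac Cu\max_U\delta_i.\qquad∎$$

**Proof of Proposition 1.** Existence is Lemma 2.

(a) Choose $\varepsilon$ with $(\Gamma(4r+4)+1)\varepsilon\le1$, and take $M\ge r+2$ from Lemma 5. For $n\ge4M$, some index $i_0$ has $d_{i_0}\ge M$ and $\delta_{i_0}\le2/n$. For $n\ge n_0$, Lemma 5 gives $|t_{i_0}|\le\varepsilon$.

Let $U\ni i_0$ be a maximal interval in $\{d_i\ge M\}$ such that $\sum_U|t_i|\le1$. Any two $\delta_i$ with indices in $U$ have ratio less than 3. On $U$ and at the adjacent indices we therefore have $\delta_i\le C/n\le1/M$, for $n\ge n_0$. Lemmas 5 and 6 give

$$\sum_U|t_i|\le\Gamma(\varepsilon+4r\varepsilon+3\varepsilon)\le1-\varepsilon.$$

An adjacent index with $d_i\ge M$ would have $|t_i|\le\varepsilon$ and could be added to $U$. Hence $U=\{d_i\ge M\}$. Lemma 3 covers the boundedly many remaining gaps, so all the $\delta_i$ are comparable. Their sum is 1, which gives $\delta_i\asymp1/n$ and $\bar z_i\asymp d_i/n$.

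Put $T(m)=\sum_{d_i\ge m}|t_i|$. For $m\ge M$, apply (6) to $\{d_i\ge m\}$. Since $\Gamma\varepsilon\le1/2$, the quadratic term is absorbed, and

$$T(m)\le2\Gamma\big(T(m)-T(m+2r)\big)+C/m.$$

Equivalently,

$$T(m+2r)\le\Big(1-\frac1{2\Gamma}\Big)T(m)+\frac Cm.\tag{8}$$

As $T(1)\le C$, iteration gives $T(m)\le C/m$. With $\delta_*=\delta_{\lfloor n/2\rfloor}$, we deduce $\delta_i=\delta_*(1+O(1/d_i))$. Summation gives $1=\delta_*(n+O(\log n))$, and so

$$n\delta_i=1+O\Big(\frac1{d_i}+\frac{\log n}n\Big).$$

This implies the first inequality. Summing from the nearer end gives the second.

(b) By (a), every subsequence has a further subsequence along which $nz_i\to Z_i$ for all $i$. The limit is positive and strictly increasing, and $Z_i=i+O(\log 2i)$. Zoom at $1/n$. The integrals with interior endpoints converge to those of the model. The terms $\Psi(x_i,a)$ also do, by Lemma 1(c). So $Q_\xi(Z_i)$ solves the model equations.

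Let $Z,Z'$ be two solutions with $Z_i/i\to1$ and $Z_i'/i\to1$. If $\lambda=\sup_iZ_i/Z_i'>1$, the supremum is attained. Contact gives $Z=\lambda Z'$, contradicting $Z_i/Z'_i\to1$. Thus $Z\le Z'$, and by symmetry $Z=Z'$. This proves uniqueness, and hence convergence. ∎

**Proof of Proposition 2.** Let

$$D_{i,k}=\int_{\tilde x_{i-k}}^{\tilde x_{i+k+1}}(\omega-x_i)^2f(\omega)\,d\omega.$$

Then $V_0=\sum_iD_{i,0}$ and $V_\sigma=\sum_kw_k\sum_iD_{i,k}$. For $2\le i\le n-1$ and $0\le k\le r$,

$$D_{i,k}=\frac{(2k+1)^3}{12n^2}\,e^{O(\log(2d_i)/d_i)}\int_{(i-1)/n}^{i/n}h.\tag{9}$$

Indeed, let $d_i\ge r+2$. By Proposition 1(a) and Lemma 1(a), up to factors $e^{O(\log(2d_i)/d_i)}$, the gaps involved equal $q(i/n)/n$, the density on them equals $f(Q(i/n))$, and $h$ is constant on $[(i-1)/n,i/n]$. For $d_i\le r+1$, (9) is only a two-sided bound, and Lemma 1(b) with $m=2$ handles any part beyond the extreme unit. The same lemma gives $D_{1,k}\asymp D_{2,k}$ and $D_{n,k}\asymp D_{n-1,k}$.

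(a) Sum these estimates.

(b) If $H=\infty$, use (a). If $H<\infty$, the units with $d_i\le M$ contribute $o(n^{-2})$ for each fixed $M$. Sum (9) over the other units, let $n\to\infty$, and then let $M\to\infty$.

(c) Consider the units $i\le n/2$. By Lemma 1(c), $h(u)=P_2(u)/u^3$ is regularly varying at 0 with index $\nu-3$. By Karamata's theorem [3, §1.5], $\int_u^{1/2}h$ is slowly varying if $\nu\ge2$, and is equivalent to $uh(u)/(2-\nu)$ if $\nu<2$.

If $\nu\ge2$, then $\int_{1/n}^{M/n}h=o(H_n^-)$ for each $M$. The argument of (b) shows that these units contribute $(1+o(1))H_n^-/(12n^2)$.

If $\nu<2$, Proposition 1(b) and Lemma 1(c) give, for each fixed $i$,

$$\frac{D_{i,0}}{P_2(1/n)}\longrightarrow\int_{\tilde Y_i}^{\tilde Y_{i+1}}(y-Y_i)^2f_\xi(y)\,dy.$$

Fix $0<\varepsilon<2-\nu$. Since $uh'/h\to\nu-3$, (9) bounds these ratios by a constant times $i^{\nu-3+\varepsilon}$ for all $i\le n/2$. This is summable, so dominated convergence applies. As $P_2(1/n)\sim(2-\nu)H_n^-/n^2$, we obtain the stated $K_-$. The right half is symmetric.

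(d) Here $x_i=z_i$ and the term $C/m$ is absent from (8). So, for some $\vartheta<1$, we have $\delta_i/\delta_*=1+O(\vartheta^{d_i})$ and $n\delta_*=1+O(1/n)$. Therefore $y_i:=x_i/\delta_*=i+O(1)$. In the limit, $Z_i=i+O(1)$ and $\Delta_i=1+O(\vartheta^i)$.

Let $m=\lceil n/2\rceil+1$. Both $y$ and every positive multiple of $Z$ solve the equations $i\le m-r-1$ for the constant weight on $(0,\infty)$. By contact, the maximum and the minimum of $y_i/Z_i$ over $1\le i\le m$ are attained in $[m-r,m]$. They are thus $1+O(1/n)$, and $y_i=Z_i+O(i/n)$ for $i\le m$.

Let $\chi(s)=(2s-1)^2(s+1)$ and $\phi(s)=(s-1)^2(s+2)$. From $12V_0=4\delta_0^3+4\delta_n^3+\sum_{i=1}^{n-1}\delta_i^3$ and $\sum_{i=0}^n\delta_i=1$, we get

$$12n^3V_0=n+\chi(n\delta_0)+\chi(n\delta_n)+\sum_{i=1}^{n-1}\phi(n\delta_i).$$

We have $\chi(n\delta_0)=\chi(Z_1)+O(1/n)$. Since $\phi'(1)=0$, for $1\le i\le n/2$ we also have

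$$|\phi(n\delta_i)-\phi(\Delta_i)|\le C\Big(\vartheta^i+\frac1n\Big)\min\Big(\frac in,\ \vartheta^i+\frac1n\Big)\le C\Big(\frac{i\vartheta^i}n+\frac1{n^2}\Big).$$

Summing over both halves gives $12n^3V_0=n+12c_\sigma+O(1/n)$. ∎

**Proof of the Corollary.** Zador's theorem [7, Theorem 6.2] states that, for a density on $\mathbb R$ with a moment of order greater than 2,

$$12n^2\min_{\mathbb R^n}V_0\longrightarrow\Big(\int f^{1/3}\Big)^3.\tag{10}$$

(a) The limit follows from (10) and Proposition 2(b). Hölder's inequality, applied to $f^{1/3}=(f^\alpha)^{2/3}(f^{1-2\alpha})^{1/3}$, gives $\mathcal D\ge0$. Equality holds exactly when $f^{3\alpha-1}$ is constant on $(a,b)$, that is, when $\mu$ is uniform. If $(a,b)$ is unbounded, then $0<f\le1$ on a set of infinite measure, so $H=\infty$ for $\alpha\ge1/2$.

(b) Concavity of $1/q$ gives $q(u)\le q(1/2)/(2\bar u)$. Since $h\propto q^{3-1/\alpha}$, we get $h(u)\le Ch(1/2)\,\bar u^{1/\alpha-3}$. The interval $[Q(1/4),Q(3/4)]$ has length comparable to $q(1/2)$, and $f\asymp f(Q(1/2))$ on it. So $h(1/2)$ is at most $C$ times the variance of $\mu$. Proposition 2(a) now gives the upper bounds. For the exponential law $h(u)\propto(1-u)^{1/\alpha-3}$, which gives the lower bounds.

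(c) Apply Proposition 2(c). An end with $\nu<2$ contributes a constant multiple of $P_2(1/n)$, and $P_2(u)\propto u^{1/\alpha}\ell(Q(u))^{3-1/\alpha}$. For the Gaussian law, $\ell(Q(u))\sim(2\alpha\log(1/u))^{-1/2}$. In the other examples, $P_2(u)$ is equivalent to a multiple of $u^\nu$ at each end. It remains to set $\alpha=3/5$. ∎

These rates carry over to product grids in any dimension $d$. For the law $\mu^{\otimes d}$ and the product neighborhood function on $\{1,\dots,p\}^d$, Fubini's theorem shows that $(x^{(p)})^{\otimes d}$ is an equilibrium with distortion $dV_0(x^{(p)})$. The optimal distortion is $O(p^{-2})$. For the 8-neighbor grid, the relative defect of about $0.04$ found in [6] for uniform inputs thus becomes unbounded for standard Gaussian inputs. We make no claim about the stability of this grid.

## 2 On the defect of organization

Following [6], we take the infimum of $V_\sigma$ as the reference for organization. Equilibria need not attain it (see Rynkiewicz [13]). Continuum calculations by Luttrell [10] and Kohonen [9] indicate that criteria of this kind favor the point density $f^{1/3}$.

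The infimum below is over all $x\in\mathbb R^n$, ordered or not. Ties between nearest units may be resolved by any measurable rule.

**Proposition 3.** *For $\sigma$ as in Section 1 and admissible $f$,*

$$12n^2\inf V_\sigma\longrightarrow N_3\Big(\int f^{1/3}\Big)^3.$$

*Consequently, for any ordered equilibria $x^{(n)}$, the relative organization defect $V_\sigma(x^{(n)})/\inf V_\sigma-1$ tends to the same limit $\mathcal D\in[0,\infty]$ as the quantization defect.*

*Proof. Upper bound.* Define $Q$ with the exponent $1/3$ in place of $\alpha$, and take $x_i=Q(i/(n+1))$. These points satisfy the estimates of Proposition 1(a). The proof of Proposition 2(b) used only those estimates and Lemma 1. It therefore applies, with $H=(\int f^{1/3})^3$.

*Lower bound.* Let $x$ be arbitrary and let $j(\omega)$ be the winning unit. Then

$$V_\sigma(x)=\sum_kw_k\int S_k\,d\mu,\qquad S_k(\omega)=\sum_{|i-j(\omega)|\le k}(\omega-x_i)^2.$$

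Fix $k$ and split the weights into sets $X_0,\dots,X_{2k}$ according to their indices modulo $2k+1$. If $k<j(\omega)\le n-k$, the sum $S_k(\omega)$ contains one term from each set.

To handle the other winners, let $m_0=\lceil A\log n\rceil$ and $L=2^{m_0}$. Let $B$ consist of $0$ and the points $x_j\pm2^m$, where $|m|\le m_0$ and $j\le k$ or $j>n-k$. This set has $O(\log n)$ elements. For such a $j$,

$$\operatorname{dist}(\omega,B)^2\le\tfrac14(\omega-x_j)^2+R(\omega),\qquad R(\omega)=L^{-2}+\omega^2\mathbf 1_{\{|\omega|>L/2\}}.$$

To see this, use a point $x_j\pm2^m$ if $|\omega-x_j|\le L$, and the point $0$ otherwise. Since $\mu$ has a moment of order greater than 2, we can fix $A$ so that $\int R\,d\mu=o(n^{-2})$.

When such a $j$ wins, $S_k(\omega)$ has at least $k+1$ terms, each at least $(\omega-x_j)^2$. As $(2k+1)/4\le k+1$, we conclude that for every $\omega$,

$$S_k(\omega)\ge\sum_{l=0}^{2k}\operatorname{dist}(\omega,X_l\cup B)^2-(2k+1)R(\omega).$$

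Each $X_l\cup B$ has at most $n/(2k+1)+O(\log n)$ points. By (10), uniformly in $x$,

$$\int S_k\,d\mu\ge(1-o(1))\frac{(2k+1)^3}{12n^2}\Big(\int f^{1/3}\Big)^3.$$

Summing with the coefficients $w_k$ proves the lower bound. The last assertion follows from Proposition 2(b). ∎

For uniform inputs, this proves that the relative organization defect vanishes, as argued heuristically in [6] for 2 neighbors. For every other admissible density it does not vanish.

## 3 Conclusion

For ordered equilibria with a fixed finite-range neighborhood and an admissible density, the two defects have the same limit, and only uniform inputs make it zero. When the variance of the neighborhood function reaches $1/6$, unbounded inputs make both defects diverge. For nearest-neighbor links this threshold is $\sigma_1=1/10$: the links must be weaker than this to keep the rate $n^{-2}$ for all log-concave inputs. Disordered equilibria, and neighborhoods whose range is infinite or grows with $n$, are not covered here.
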